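\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\score}{\operatorname{sc}}

\title{\bf Adaptive Robust Control under a Drifting Offset:\\ Memory versus Conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a robust adaptive controller has to remember. The plant is linear, its state is measured, and it is subject to hard polytopic constraints, bounded noise, and an unknown offset of bounded magnitude and rate. Given that some controller can satisfy the constraints, we bound the factor by which the uncertainty must be shrunk before a deterministic controller with $M$ bits of memory can do so. Let $R$ be the ratio of the magnitude bound to the rate bound. For symmetric uncertainty sets, large $R$, $(\log R)^8\le M\le R$, and offset dimension at most $\sqrt M$, the worst-case factor is $\Theta(\log R/\log M)$. The lower bound holds regardless of computing power, and the upper bound concerns memory only. We also show that memory polynomial in the dimensions can lose a factor of order $(p/\log p)^{1/3}$ for an offset of dimension $p$. In the worst case, any fixed factor requires memory exponential in $p$, and superpolynomial in the length of the problem description.
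\end{abstract}

\section{Introduction}
Robust adaptive Model Predictive Control (MPC) condenses past measurements into a Feasible Parameter Set and enforces the constraints for every parameter in that set \cite{tfsm,lca}. If the set is kept exactly, no information relevant to worst-case control is lost \cite{br,st}. The exact set can become complicated, however, so implementations keep a summary of bounded size.

Bujarbaruah, Zhang, Tanaskovic and Borrelli \cite{source} develop this approach for linear systems with an additive offset that drifts at a bounded rate. They give recursive feasibility and stability guarantees with a Feasible Parameter Set that is determined by two numbers per state. These guarantees start from a feasible MPC problem. They do not compare the uncertainty that the scheme tolerates with the uncertainty that the best controller tolerates. One may try to close that gap with longer horizons, richer policies or more facets. We show how far such improvements can go.

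Bounded summaries are common. Fixed facet normals are used in \cite{lca,bc}. A window of recent measurements is used in \cite{tfg}, where its length is described as a compromise between conservatism on one side and memory and computation on the other. To our knowledge, this compromise has not been quantified over all controllers. Recent work shows that robust stabilization can require nonlinear dynamic feedback \cite{shv}, and bounds the performance of finite-memory controllers for partially observed Markov decision processes \cite{kes}. Neither concerns the size of the drifting uncertainty that a constrained plant can tolerate.

The closest lower bounds that we know come from streaming geometry. Agarwal and Sharathkumar \cite{as} show that approximating the width of a point set in $\R^p$ within $p^{1/3}/8$ takes memory exponential in a power of $p$. Woodruff and Yasuda \cite{wy} obtain nearly optimal trade-offs for directional width and L\"owner--John ellipsoids. We borrow the use of many nearly orthogonal directions from this literature, but its results do not settle the control question. A controller need not answer geometric queries, and it might be safe without approximating the parameter set at all. Moreover, an additive offset is observed through the same matrix at every step, so a single measurement already locates it to the noise level. We obtain a large loss by making small errors at many time scales add up. Our contributions are the following.
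\begin{itemize}
\item For all integers $M\ge\gamma\ge2$ we construct an instance of the robust problem of \cite{source} that has a safe controller, but on which every deterministic $M$-bit controller fails even after all uncertainty is divided by $\gamma$. The dimensions are $O(\gamma^3\log M)$, and the ratio of magnitude to rate is $R=M^{O(\gamma)}$. For fixed $\gamma$, a variant has a description of length polynomial in $\log M$.
\item For symmetric uncertainty sets and any integer $L\ge1$, we show that $O(LR^{1/L})$ quantized samples suffice to lose a factor of at most $6L+4$. In the range stated in the abstract, the two bounds match up to a constant.
\end{itemize}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:adapt} gives an adaptation scheme with bounded memory, and Section~\ref{sec:instance} constructs the hard instance. The bounds are proved in Section~\ref{sec:bounds} and applied to existing schemes in Section~\ref{sec:conseq}. Throughout, $\log$ has base two and $[k]=\{1,\dots,k\}$.

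\section{Problem Formulation}\label{sec:problem}
As in \cite{source}, the system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t=E\theta_t+w_t,\qquad x_0=x_S,
\end{equation}
with measured state $x_t\in\R^n$, input $u_t\in\R^m$, unknown offset $\theta_t\in\R^p$, and known $A,B,E$. For all $t\ge0$,
\begin{equation}\label{eq:unc}
\theta_t\in\Omega,\qquad \theta_{t+1}-\theta_t\in\cP,\qquad w_t\in\W=\{w:-\bar w\le w\le\bar w\},
\end{equation}
where $\bar w\ge0$ may have zero entries.

\begin{assumption}\label{a:poly}
$\Omega$ and $\cP$ are bounded polytopes with the origin in their interiors.
\end{assumption}
\begin{assumption}\label{a:sym}
$\Omega=-\Omega$ and $\cP=-\cP$.
\end{assumption}

The \emph{drift time} is the least $R\ge1$ with $\Omega\subseteq R\cP$. Let $\cD$ be the set of sequences $(d_t)_{t\ge0}$ allowed by \eqref{eq:unc}. It is convex and contains zero. Multiplying $\Omega$, $\cP$ and $\W$ by $\lambda>0$ replaces $\cD$ by $\lambda\cD$ and leaves $R$ unchanged.

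\subsection{Constraints}
We impose $(x_t,u_t)\in\cZ$ for all $t\ge0$, where $\cZ$ is a compact polytope containing the origin. A controller is \emph{safe at level $\lambda$} if it meets this constraint for every $d\in\lambda\cD$. An instance is \emph{feasible} if some causal controller is safe at level $1$. All controllers are deterministic.

\subsection{Controllers with Bounded Memory}
\begin{definition}
An \emph{$M$-bit controller} has the form
\[
u_t=\mu_t(x_t,\xi_t),\qquad \xi_{t+1}=\Phi_t(\xi_t,x_t,u_t,x_{t+1}),\qquad \xi_t\in\{0,1\}^M,
\]
with $\xi_0$ fixed and arbitrary maps $\mu_t,\Phi_t$. The \emph{$M$-bit loss} of a feasible instance is the infimum of the numbers $\gamma\ge1$ for which some $M$-bit controller is safe at level $1/\gamma$.
\end{definition}

\begin{remark}
In adaptive MPC, $\Phi_t$ is the estimator and $\mu_t$ is the optimizer. The definition charges only for what the estimator carries from one step to the next. Computation, the time index, the problem data, and exact real measurements and inputs are free.
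\end{remark}

\section{Uncertainty Adaptation with Bounded Memory}\label{sec:adapt}
Let Assumptions~\ref{a:poly}--\ref{a:sym} hold, and fix integers $k\ge2$ and $L\ge1$ with $k^L\ge R$. We keep recent samples densely and older ones sparsely, a device familiar from streaming algorithms \cite{dgim}.

Choose a maximal set $\mathcal G\subset\Omega$ in which no two distinct points differ by an element of $\cP$. The sets $y+\frac12\cP$, $y\in\mathcal G$, are disjoint and lie in $(R+\frac12)\cP$, so $|\mathcal G|\le(2R+1)^p$. For every $d\in E\Omega+\W$, fix $\pi(d)\in\Omega$ and $y(d)\in\mathcal G$ such that
\[
d-E\pi(d)\in\W,\qquad y(d)-\pi(d)\in\cP .
\]
Write $y_t=y(d_t)$ and $\cB=\{\theta\in\Omega:E\theta\in\W\}$. A set $I$ of times is \emph{consistent} if some sequence $(\phi_s)_{s\ge0}$ with increments in $3\cP$ satisfies $y_s-\phi_s\in2\cB$ for all $s\in I$. The retained times are
\[
I_t=\bigcup_{j=0}^{L-1}\{s\ge0:\ k^j\text{ divides }s,\ \ t-k^{j+1}\le s\le t\}.
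\]
Since $I_t\subseteq I_{t-1}\cup\{t\}$ and $|I_t|\le L(k+1)$, Algorithm~\ref{alg} is recursive and stores at most $L(k+1)$ points of $\mathcal G$.

\begin{algorithm}[h]
\caption{Adaptation at time $t$, with memory $\xi_t=(y_s)_{s\in I_{t-1}}$}\label{alg}
\begin{enumerate}
\item Compute $d_t=x_{t+1}-Ax_t-Bu_t$. Reject if $d_t\notin E\Omega+\W$.
\item Compute $y_t$. Reject if $I_t$ is not consistent.
\item Otherwise accept, and store $\xi_{t+1}=(y_s)_{s\in I_t}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{p:monitor}
Algorithm~\ref{alg} never rejects a sequence in $\cD$. Every finite sequence that it accepts at all steps is a prefix of a sequence in $(6L+4)\cD$.
\end{proposition}
\begin{proof}The proof is in the Appendix.\end{proof}

\section{A Hard Instance}\label{sec:instance}
The plant below evaluates a statistic of the disturbance that is at most $3$ on $\cD$. At each of $L$ time scales, the evaluation needs $k$ earlier numbers. The plant asks the controller to report them and checks only their average. A controller with full memory reports them truthfully. A controller with few bits can be made to overstate one of them, and the offset then reveals itself in the corresponding direction. The resulting excess is passed to the next slower scale, where the same thing happens.

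Fix integers $M\ge\gamma\ge2$ and $k\ge2$, with $k$ to be chosen later. Set
\begin{equation}\label{eq:par}
\sigma=\frac1\gamma,\quad L=13\gamma,\quad H=L+3,\quad T_i=3\big(2k(L+1)\big)^{L-i},\quad T=T_0,\quad \eta=\frac{\sigma}{32T}.
\end{equation}

\subsection{Offset}
For a word $a$ over $[k]$, let $a|i$ be its prefix of length $i$. Two words of equal length are \emph{siblings} if they differ exactly in the last letter. A vector $z\in\R^{n_o}$ is split into components $z^i\in\R^{n_i}$, $i\in[L]$.

\begin{definition}\label{d:branch}
A \emph{branch system} consists of vectors $v_a,g_a\in\R^{n_i}$ for $a\in[k]^i$, $i\in[L]$, and a symmetric polytope $\cN\subseteq[-1,1]^{n_o}$ with the origin in its interior, such that:
\begin{enumerate}
\item[(a)] $\|v_a\|_\infty\le1$, $\|g_a\|_1\le1$ and $g_a^\top v_a=1$.
\item[(b)] $\sum_{i=1}^L|g_{a|i}^\top z^i|\le2$ for all $z\in\cN$ and $a\in[k]^L$.
\item[(c)] $\cN$ contains every \emph{comb}. A comb is a vector with $z^i=\alpha_iv_{b_i}$ and $|\alpha_i|\le1$, where for some $a\in[k]^L$ each $b_i$ is a sibling of $a|i$.
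\end{enumerate}
\end{definition}

Condition (b) sums along the branches of a tree, in the spirit of the tree norms of \cite{james}. It is compatible with (c) because a branch contains at most one of the words $b_i$.

\begin{proposition}\label{p:branch}
(i) A branch system exists with $n_i=\lceil9L^2\ln k\rceil$ for all $i$.

(ii) Let $q\in[4L,8L]$ be prime, let $k$ be a power of $q$, and let $N=\lceil4L\ln k\rceil$. A branch system exists with $n_i=Nq^i$, in which $\cN$ is the projection of a polytope $\widehat\cN\subseteq[-1,1]^{n_o}\times[-1,2N-1]^N$. This polytope has the origin in its interior and is given by $2n_o+N(2q)^L+1$ inequalities.
\end{proposition}
\begin{proof}The proof is in the Appendix.\end{proof}

Given a branch system, the offset is $\theta=(\vartheta,z)\in\R^{2n_o}$, with
\begin{equation}\label{eq:sets}
\Omega=[-1,1]^{n_o}\times\cN,\qquad \cP=\prod_{i=1}^L[-\nu_i,\nu_i]^{n_i}\times[-2,2]^{n_o},\qquad \nu_i=\frac1{kLT_i}.
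\end{equation}
Thus $\vartheta$ drifts at $L$ different rates, while $z$ moves freely in $\cN$. The drift time is $1/\nu_1\le T$.

\subsection{Schedule and Dynamics}
We organize the time steps $0,\dots,T-1$ into nested \emph{blocks}. A block of depth $i$ has length $T_i$, an address $a\in[k]^i$ and signs $\epsilon\in\{-,+\}^i$. The whole interval is the \emph{root}, of depth $0$. A block $\beta$ of depth $i<L$ is cut into $2k(L+1)$ slots of length $T_{i+1}$. The first $kL$ and the last $kL$ slots are idle. The others are its children, in the order
\[
\beta_1^-,\dots,\beta_k^-,\ \beta_1^+,\dots,\beta_k^+ .
\]
The child $\beta_s^\pm$ appends $s$ to the address and $\pm$ to the signs. Blocks of depth $L$ are \emph{leaves}. They last three steps and carry the linear functional
\[
f_\beta(z)=\sum_{i=1}^L\epsilon_i\,g_{a|i}^\top z^i .
\]

We take $A=0$. The state has three parts.
\begin{itemize}
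\item The \emph{observation} obeys $x^o_{t+1}=d^o_t:=\vartheta_t+z_t$. The offset enters nowhere else.
\item Each of $3L+1$ scalar \emph{registers} equals its own previous input plus noise in $[-\eta,\eta]$. The inputs are named $S_0,\dots,S_L$, $Q_0,\dots,Q_{L-1}$ and $Y_0,\dots,Y_{L-1}$.
\item The \emph{clock} has $\lceil\log(T+1)\rceil$ coordinates, each equal to its own previous input.
\end{itemize}
Initially the clock holds the binary digits of $T$, and all other states are zero. For a register with input $X$, let $\widehat X(t)$ be its state at time $t$ minus $\eta$. Then
\begin{equation}\label{eq:read}
X(t-1)-2\eta\le\widehat X(t)\le X(t-1)\qquad(t\ge1).
\end{equation}

\subsection{Constraint Set}\label{sec:rules}
Consider a block $\beta$ of depth $i$, with first step $t_0$ and last step $t_e$. Its \emph{score} is $\score(\beta)=\widehat S_i(t_e)$. If $i<L$, its \emph{report} $r_s$ is the input $Y_i$ at the first step of $\beta_s^+$. We impose (R1) on each leaf, (R2)--(R4) on each other block, and (R5) on the root.
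\begin{enumerate}
\item[(R1)] $S_L(t_0+1)\ge f_\beta(x^o_{t_0+1})$.
\item[(R2)] $Q_i(t_0)\ge0$, $Q_i(t_e)\le0$, and $Q_i(t)\ge\widehat Q_i(t)+\Delta(t)$ for $t_0<t\le t_e$. Here $\Delta(t)$ is $\score(\beta_s^-)/k$ at the last step of $\beta_s^-$, is $-r_s/k$ at the first step of $\beta_s^+$, and is zero otherwise.
\item[(R3)] $Y_i(t)\ge\widehat Y_i(t)$ at every step of each $\beta_s^+$ except its first.
\item[(R4)] $S_i(t)\ge\widehat S_i(t)$ for $t_0<t\le t_e$. At the last step of each $\beta_s^+$, also $S_i(t)\ge\frac12\big(\widehat Y_i(t)+\score(\beta_s^+)\big)$.
\item[(R5)] $\score(\beta)\le3$.
\end{enumerate}
We also require the clock input at time $t<T$ to be the binary digits of $T-t-1$.

Every rule in force at time $t$ consists of affine inequalities $F(x_t,u_t)\le0$. We remove the time dependence by a standard encoding of logic in linear inequalities \cite{bm}. Let $\delta_t(x)$ be the affine function of the clock that, on binary words, equals the Hamming distance to the digits of $T-t$. Choose $\Gamma$ larger than every $|F|$ on the box $\|(x,u)\|_\infty\le H$, and define
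\begin{equation}\label{eq:Z}
\cZ=\big\{(x,u):\ \|(x,u)\|_\infty\le H,\ \ F(x,u)\le\Gamma\delta_t(x)\text{ for all }t<T\text{ and all $F$ in force at }t\big\}.
\end{equation}
If no violation has occurred before time $t<T$, the clock shows $T-t$. Membership in $\cZ$ then means exactly the box bound and the rules of time $t$. When the clock shows zero, only the box bound remains. So $\cZ$ has the origin in its interior. The states in the box with zero clock form a robust positively invariant terminal set under $u=0$.

Suppose that the constraints hold up to the end of $\beta$. By \eqref{eq:read}, a register loses at most $2\eta$ per step, and $2\eta T=\sigma/16$. Chaining the rules therefore gives
\begin{align}
\score(\beta)&\ge f_\beta(d^o_{t_0})-\sigma/16 &&\text{if $\beta$ is a leaf},\label{eq:leaf}\\
\tfrac1k\textstyle\sum_s r_s&\ge\tfrac1k\textstyle\sum_s\score(\beta_s^-)-\sigma/16&&\text{otherwise},\label{eq:avg}\\
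\score(\beta)&\ge\tfrac12\big(r_s+\score(\beta_s^+)\big)-\sigma/16&&\text{otherwise, for all }s\in[k].\label{eq:max}
\end{align}

\begin{proposition}\label{p:feas}
The instance is feasible.
\end{proposition}
\begin{proof}The proof is in the Appendix.\end{proof}

\subsection{Disturbance Patterns}
Let $\beta$ have depth $i$, address $a$ and signs $\epsilon$. Its \emph{background} $\bar d_\beta\in\R^{n_o}$ has $j$th component $\sigma v_{a|j}$ if $j\le i$ and $\epsilon_j=+$, and zero otherwise. Each child $\beta_s^-$ has the same background as $\beta$.

\begin{definition}\label{d:pattern}
A \emph{pattern} on a leaf $\beta$ is the constant sequence $\bar d_\beta$. A pattern on any other block $\beta$ is a sequence on $\beta$ with the following form, for some \emph{key} $s^*\in[k]$. On each $\beta_s^-$ with $s\ne s^*$, it is a pattern on that child. On $\beta_{s^*}^+$, it is either a pattern on that child or the constant $\bar d_\beta$. Everywhere else it equals $\bar d_\beta$.
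\end{definition}

By induction, the constant $\bar d_\beta$ is a pattern on $\beta$. Every pattern on $\beta$ ends with the value $\bar d_\beta$.

\begin{proposition}\label{p:pattern}
Every pattern on the root, continued by zero, equals $(\vartheta_t+z_t)_{t\ge0}$ for an offset with values in $\sigma\Omega$ and increments in $\sigma\cP$.
\end{proposition}
\begin{proof}The proof is in the Appendix.\end{proof}

\section{Memory and Conservatism Bounds}\label{sec:bounds}
\subsection{Upper Bound}
\begin{theorem}\label{t:upper}
Consider a feasible instance satisfying Assumptions~\ref{a:poly}--\ref{a:sym}, with drift time at most $R$. Let $k\ge2$ and $L\ge1$ be integers with $k^L\ge R$. Then some controller with $L(k+1)\lceil p\log(2R+1)\rceil$ bits is safe at level $1/(6L+4)$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with the three uncertainty sets divided by $6L+4$. Its decision and its next memory depend only on $(t,\xi_t,d_t)$, so the classical invariance argument \cite{bert} applies to the pair $(x,\xi)$.

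Call $(t,x,\xi)$ \emph{winning} if some causal controller, started from $x$ at time $t$, ensures $(x_s,u_s)\in\cZ$ for every $s\ge t$ and every $d_t,\dots,d_{s-1}$ that the algorithm accepts from memory $\xi$. By Proposition~\ref{p:monitor}, sequences accepted from time zero are prefixes of sequences in $\cD$. Hence $(0,x_S,\xi_0)$ is winning. For each winning triple fix one such controller, and let $\mu_t(x,\xi)$ be its first input. This input satisfies the constraint. After any accepted $d_t$, the rest of that controller shows that the next triple is winning. Sequences in $\cD/(6L+4)$ are never rejected, so induction on $t$ completes the proof.
\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{t:lower}
There is an absolute constant $c\ge1$ with the following property. For all integers $M\ge\gamma\ge2$, there is a feasible instance satisfying Assumptions~\ref{a:poly}--\ref{a:sym}, with
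\[
n,m,p\le c\gamma^3\log M\qquad\text{and drift time at most }M^{c\gamma},
\]
on which no $M$-bit controller is safe at level $1/\gamma$.
\end{theorem}
\begin{proof}
With the notation \eqref{eq:par}, put $\rho=\sigma/(16H)$ and $\ell=\lfloor\rho k/2\rfloor$. We need $k$ so large that
\begin{equation}\label{eq:k}
2^M\Big(1+\frac{2H}{\sigma\eta}\Big)^{3L+1}e^{-\rho\ell}<1 .
\end{equation}
The first two factors have logarithm $O(M+L^2\log(kL))$, while $\rho^{-2}=O(L^4)$ and $L\le13M$. So there is an absolute integer $c_0$ such that \eqref{eq:k} holds for all $k\ge M^{c_0}$. Take $k=M^{c_0}$ and build the instance of Section~\ref{sec:instance} from Proposition~\ref{p:branch}(i). It has the stated dimensions and drift time, and it is feasible by Proposition~\ref{p:feas}.

Fix an $M$-bit controller. At every step, choose the noise on each register in $[0,\sigma\eta]$ so that its next state is a multiple of $\sigma\eta$. This noise lies in $\sigma\W$, and it limits the information that the controller can hide in the plant. The closed loop is now determined by $d^o$. For a block $\beta$ of depth $i$ with $\iota$ plus signs, set
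\[
\omega(\beta)=\sigma\Big(\iota+\frac{L-i}{4}-\frac1{16}\Big).
\]

\emph{Claim.} Suppose that $d^o$ has been chosen before the start of $\beta$, and that no constraint was violated before then. Then there is a pattern on $\beta$ under which either a constraint is violated during $\beta$, or $\score(\beta)\ge\omega(\beta)$.

We argue from the leaves upward. For a leaf, $f_\beta(\bar d_\beta)=\sigma\iota$, and \eqref{eq:leaf} gives the claim. For any other block, let $\omega$ be the common value of $\omega(\beta_s^-)$. Then
\[
\omega(\beta_s^+)=\omega+\sigma,\qquad \omega(\beta)=\omega+\sigma/4,\qquad -1/16\le\omega\le13 .
\]

\emph{Step 1: choosing the children to leave blank.} Let $t_1$ be the first step of $\beta_1^+$. Let $\mathcal X$ consist of all pairs $(x,\xi)$ in which $x^o=\bar d_\beta$, the clock shows $T-t_1$, and every register is a multiple of $\sigma\eta$ in $[-H,H]$. The product of the first two factors in \eqref{eq:k} bounds $|\mathcal X|$. For $\chi\in\mathcal X$, run the closed loop from $\chi$ at time $t_1$ to the end of $\beta$ with $d^o=\bar d_\beta$. Denote the reports in this run by $r_s^\chi$, and let
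\[
J_\chi=\{s\in[k]:\ r_s^\chi\ge\omega-\sigma/4\}.
\]
If $|J_\chi|\ge\rho k$, then $\ell$ independent uniform letters all miss $J_\chi$ with probability at most $e^{-\rho\ell}$. By \eqref{eq:k} and a union bound, there is a set $O\subseteq[k]$ with $1\le|O|\le\ell$ that meets every $J_\chi$ of size at least $\rho k$.

\emph{Step 2: the minus children.} Go through $\beta_1^-,\dots,\beta_k^-$ in order. Use the constant $\bar d_\beta$ on $\beta_s^-$ if $s\in O$, and otherwise use the pattern supplied by the claim. If a violation occurs, finish the current child and fill the rest of $\beta$ with $\bar d_\beta$. This is a pattern whose key is any element of $O$, so we are done. The idle slots always carry $\bar d_\beta$, and a violation in them is treated in the same way. We are likewise done if continuing with $\bar d_\beta$ from $t_1$ onward causes a violation during $\beta$.

In the remaining case, the pair $\chi=(x_{t_1},\xi_{t_1})$ belongs to $\mathcal X$, and \eqref{eq:avg} holds for the reports $r_s^\chi$. We have $\score(\beta_s^-)\ge\omega$ for $s\notin O$. For $s\in O$, the box bound gives $\score(\beta_s^-)\ge-H-\eta\ge\omega-2H$. Therefore
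\[
\frac1k\sum_s r_s^\chi\ \ge\ \omega-\frac{2H\ell}{k}-\frac{\sigma}{16}\ \ge\ \omega-\frac\sigma8 .
\]
Since $r_s^\chi\le H$, it follows that
\[
\frac\sigma8\le\frac1k\sum_s\Big(r_s^\chi-\omega+\frac\sigma4\Big)\le\frac{2H|J_\chi|}{k}.
\]
Thus $|J_\chi|\ge\rho k$, and we may choose $s^*\in O\cap J_\chi$.

\emph{Step 3: the plus children.} From $t_1$ onward use $\bar d_\beta$, except on $\beta_{s^*}^+$, where we use the pattern supplied by the claim. Because $s^*\in O$, the result is a pattern on $\beta$ with key $s^*$. The input at the first step of $\beta_{s^*}^+$ is chosen before the disturbance of that step is seen, so the report is still $r_{s^*}^\chi$. If no violation occurs, \eqref{eq:max} yields
\[
\score(\beta)\ge\tfrac12\big(\omega-\sigma/4+\omega+\sigma\big)-\sigma/16=\omega+5\sigma/16\ge\omega(\beta).
\]
This proves the claim.

At the root, $\omega(\beta)=13/4-\sigma/16>3$, so the second alternative violates (R5). Hence some pattern on the root causes a violation. By Proposition~\ref{p:pattern}, the corresponding disturbance lies in $\sigma\cD$.
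\end{proof}

The polytopes in this instance are given by very many inequalities. The next result shows that, for a fixed loss, this is not the reason memory is needed.

\begin{theorem}\label{t:short}
There is an absolute constant $c'$ with the following property. For all integers $M\ge\gamma\ge2$, there is a feasible instance satisfying Assumption~\ref{a:poly} on which no $M$-bit controller is safe at level $1/\gamma$, and whose data are rational with total binary length at most $(\gamma^\gamma\log M)^{c'}$. All polytopes are listed by their inequalities.
\end{theorem}
\begin{proof}
Use Proposition~\ref{p:branch}(ii), with $k$ the least power of $q$ that is at least $M^{c_0}$. In \eqref{eq:sets}, replace $\cN$ by $\widehat\cN$. The $N$ new offset coordinates get zero columns in $E$ and the rate bound $2N$, which does not restrict them. This leaves $\cD$ unchanged. Replace \eqref{eq:Z} by the compact formulation in the Appendix, which enforces the same rules using extra inputs and no extra states. Proposition~\ref{p:feas} and the proof of Theorem~\ref{t:lower} then apply as before. The length of the data is polynomial in $N(2q)^L$ and $\log T$, and both are at most $\gamma^{O(\gamma)}\log M$.
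\end{proof}

\subsection{The Trade-off}
Let $\Lambda(R,M)$ be the supremum of the $M$-bit loss over all feasible instances that satisfy Assumptions~\ref{a:poly}--\ref{a:sym}, have drift time at most $R$, and have $p\le\sqrt M$. The last condition leaves the controller room to store offset samples.

\begin{theorem}\label{t:law}
There are absolute constants $c_1>0$ and $R_0$ such that, for $R\ge R_0$ and every integer $M$ with $(\log R)^8\le M\le R$,
\[
c_1\frac{\log R}{\log M}\ \le\ \Lambda(R,M)\ \le\ 58\,\frac{\log R}{\log M}.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:upper} with $k=\lceil M^{1/8}\rceil$ and $L=\lceil8\log R/\log M\rceil$. As $\log R\le M^{1/8}$, the controller uses $O(M^{7/8})$ bits, which is at most $M$ for large $R$. Its loss is at most $6L+4\le58\log R/\log M$.

For the lower bound, let $\gamma=\lfloor\log R/(c\log M)\rfloor$. If $\gamma<2$, use $\Lambda\ge1$. Otherwise $2\le\gamma\le\log R\le M$. Theorem~\ref{t:lower} then gives an instance with drift time at most $R$, with $p\le(\log R)^3\le\sqrt M$, and with loss at least $\gamma$. In both cases $c_1=1/(2c)$ works.
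\end{proof}

\section{Consequences for Existing Schemes}\label{sec:conseq}
For fixed $\gamma$, Theorem~\ref{t:lower} shows that the memory needed can be exponential in $n+p$. Theorem~\ref{t:short} shows that it can be exponential in a power of the description length.

Next, fix an integer $a\ge1$ and take $M=\gamma^{4a}$ in Theorem~\ref{t:lower}. Then $n+p=O(\gamma^3\log\gamma)$, so $(n+p)^a\le M$ for large $\gamma$. On these instances, every controller with $(n+p)^a$ bits loses a factor of order at least $(p/\log p)^{1/3}$, with a constant depending on $a$. This covers polytopes, ellipsoids, windows and point estimates that are stored in polynomially many words of polynomial length.

For the Feasible Parameter Set of \cite{source}, the conclusion holds even in exact arithmetic. That set has the form $\Theta_t=\{\theta\in\Omega:\underline e_t\le E\theta\le\overline e_t\}$. Each entry of $\underline e_t$ and $\overline e_t$ is an entry of a past residual $d_s$, plus a constant, plus its age times a constant. Zero rows of $E$ impose nothing. In the other rows, the disturbance of Theorem~\ref{t:lower} takes only the values $0$ and $\pm\sigma$. Along such disturbances and up to time $T$, the set $\Theta_t$ is therefore encoded by $O(n\log T)=O(\gamma^4\log^2M)$ bits. This is at most $M$ when $M=\gamma^5$ and $\gamma$ is large. Hence every law $u_t=\mu_t(x_t,\Theta_t)$ loses a factor of order at least $(p/\log p)^{1/3}$ on these instances, whatever its horizon, terminal set or policy class.

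\section{Conclusions}
For an offset with drift time $R$, a robust controller with $M$ bits loses a worst-case factor of order $\log R/\log M$ in the uncertainty that it tolerates, under the conditions of Theorem~\ref{t:law}. Samples retained at several resolutions attain this order.

The lower bounds use purpose-built mixed state and input constraints, and dimensions that grow with the loss. They do not predict the loss on a given small plant. The controller of Theorem~\ref{t:upper} is not claimed to be efficiently computable. We have not treated chance constraints, and we do not know whether the exponent $1/3$ in the dimension is the best possible.

\section*{Appendix}
\subsection*{Proof of Proposition~\ref{p:monitor}}
Let $d\in\cD$ be generated by the offset $\theta$, and put $\phi_s=\theta_s+y_s-\pi(d_s)$. Its increments lie in $3\cP$, and $y_s-\phi_s=\pi(d_s)-\theta_s\in2\cB$. So every set of times is consistent.

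Conversely, let $d_0,\dots,d_t$ be accepted, and extend it by $d_s=d_t$ for $s>t$. For $0\le j<L$ and $i\ge0$, consider the multiples of $k^j$ in the interval $[ik^{j+1},(i+1)k^{j+1}]$. This set is consistent. Indeed, if its last point is at most $t$, it is contained in $I_{(i+1)k^{j+1}}$. Otherwise its points up to $t$ lie in $I_t$. Since $t\in I_t$, we can take a sequence $\phi$ for $I_t$ and hold it constant after $t$.

Let $\Pi_j$ denote linear interpolation of a sequence at the multiples of $k^j$. Then
\[
y=\Pi_Ly+\sum_{j=0}^{L-1}(\Pi_j-\Pi_{j+1})y .
\]
On each of the above intervals, with its own sequence $\phi$, write
\[
(\Pi_j-\Pi_{j+1})y=(\Pi_j-\Pi_{j+1})\phi+(\Pi_j-\Pi_{j+1})(y-\phi).
\]
By convexity and symmetry, the first term has increments in $6\cP$ and the second has values in $4\cB$. Both vanish at the ends of the interval, so the decompositions of adjacent intervals fit together. The increments of $\Pi_Ly$ lie in $2k^{-L}\Omega\subseteq2\cP$. Hence $y=\psi+e$, where $\psi$ has increments in $(6L+2)\cP$ and $e$ has values in $4L\cB$.

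Set $\theta'_s=\pi(d_s)-e_s=\psi_s+\pi(d_s)-y_s$. The first expression shows that $\theta'_s\in(4L+1)\Omega$ and $d_s-E\theta'_s\in(4L+1)\W$. The second shows that the increments of $\theta'$ lie in $(6L+4)\cP$. \qed

\subsection*{Proof of Proposition~\ref{p:branch}}
(i) Let $n_*=\lceil9L^2\ln k\rceil$. Draw the $v_a$ independently and uniformly from $\{-1,1\}^{n_*}$, and set $g_a=v_a/n_*$. Let $\cN$ be the set of $z\in[-1,1]^{n_o}$ satisfying the inequalities in (b). Only (c) needs proof.

Fix the words $a,b_1,\dots,b_L$ of a comb, and a word $a'\in[k]^L$. If $a'|i=b_i$, then $i$ is the first position where $a'$ and $a$ differ. So this happens at most once, and it contributes at most $1$ to the sum in (b). For fixed signs $\tau_i\in\{-1,1\}$, the quantity
\[
\sum_{i:\ a'|i\ne b_i}\tau_i\,v_{a'|i}^\top v_{b_i}
\]
is a sum of at most $Ln_*$ independent uniform signs. By Hoeffding's inequality, it exceeds $n_*$ with probability at most $e^{-n_*/(2L)}\le k^{-9L/2}$. There are at most $k^{4L}$ choices of words and signs. Hence some realization has $\sum_{i:\,a'|i\ne b_i}|g_{a'|i}^\top v_{b_i}|\le1$ for all choices, which proves (c).

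(ii) Identify $[k]$ with a vector space over $\mathbb F_q$, using base-$q$ digits. Draw independent uniform linear forms $h_1,\dots,h_N$ on it. For a nonzero vector, the number $X$ of forms that vanish on it is binomial with mean at most $N/(4L)$. Therefore
\[
\Pr(X\ge N/L)\le2^{-N/L}\,\mathbb E\,2^X\le2^{-N/L}e^{N/(4L)}\le e^{-N/(3L)}<1/k .
\]
So we can fix forms such that any two distinct letters agree under at most $N/L$ of them. Apply $h_l$ to words letter by letter.

Index the coordinates of $\R^{n_i}$ by $[N]\times\mathbb F_q^i$. Let $v_a$ be the indicator of $\{(l,h_l(a)):l\in[N]\}$, and let $g_a=v_a/N$. This gives (a). Let $\widehat\cN$ consist of the pairs $(z,\zeta)$ with
\[
\|z\|_\infty\le1,\qquad \sum_{l=1}^N\zeta_l\le N,\qquad \sum_{i=1}^L\big|z^i_{l,e|i}\big|\le1+\zeta_l\quad(l\in[N],\ e\in\mathbb F_q^L).
\]
Expanding the absolute values gives the stated number of inequalities. They hold strictly at the origin and imply $-1\le\zeta_l\le2N-1$. The projection $\cN$ onto $z$ is symmetric. Taking $e=h_l(a)$ and averaging over $l$ gives (b).

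For a comb, let $\zeta_l$ count the indices $i$ at which $h_l$ agrees on $a_i$ and on the last letter of $b_i$. Then $\sum_l\zeta_l\le N$. Fix $l$ and $e$. A nonzero $z^i_{l,e|i}$ requires $e|i=h_l(b_i)$. If this holds for $i$ and also for some $i'>i$, then $i$ is counted in $\zeta_l$, because the $i$th letter of $b_{i'}$ is $a_i$. So at most $1+\zeta_l$ terms are nonzero, and (c) follows. \qed

\subsection*{Proof of Proposition~\ref{p:feas}}
For $d\in\cD$, define $V(\beta)=f_\beta(d^o_{t_0})$ on a leaf with first step $t_0$, and
\[
V(\beta)=\max_{s\in[k]}\tfrac12\big(V(\beta_s^-)+V(\beta_s^+)\big)
\]
on other blocks. Definition~\ref{d:branch} gives $|V|\le L+2$. The value $V(\beta)$ is known to the controller one step before the last step of $\beta$.

We first show that $V\le3$ at the root. Following a maximizing letter in each block expresses this value as the average of $f_\beta(\vartheta_{t_0}+z_{t_0})$ over $2^L$ leaves, one for each sign word. By (b), the contribution of $z$ is at most $2$. For the contribution of $\vartheta^i$, group the leaves by their first $i-1$ signs. The leaves of a group lie in two children $\beta_s^-,\beta_s^+$ of one block, half in each, and they share $a|i$. Their times differ by at most $2kT_i$, so their values of $g_{a|i}^\top\vartheta^i_{t_0}$ differ by at most $2kT_i\nu_i=2/L$. The group average of $\epsilon_ig_{a|i}^\top\vartheta^i_{t_0}$ is therefore at most $1/L$. Summing over $i$ gives the bound $3$.

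The controller runs the clock as required and sets $S_L(t_0+1)=V(\beta)$ on each leaf. At time $t$ in a block $\beta$ of depth $i<L$, it chooses the following inputs.
\begin{itemize}
\item $Y_i(t)=V(\beta_s^-)$ if $t\in\beta_s^+$.
\item $Q_i(t)$ is the sum of $V(\beta_s^-)/k$ over those $s$ for which the last step of $\beta_s^-$ is at most $t$ and the first step of $\beta_s^+$ is after $t$.
\item $S_i(t)$ is the maximum of $-(L+2)$ and of $\frac12(V(\beta_s^-)+V(\beta_s^+))$ over those $s$ for which the last step of $\beta_s^+$ is at most $t$.
\end{itemize}
All other inputs, including those from time $T$ onward, are zero. This controller is causal. By the upper inequality in \eqref{eq:read}, each hatted quantity is at most the preceding input, and in particular $\score(\beta)\le V(\beta)$ for every block. Rules (R1)--(R5) follow. Register inputs are at most $L+2$ in magnitude and $\|x^o_t\|_\infty\le2$, so the box bound also holds. \qed

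\subsection*{Proof of Proposition~\ref{p:pattern}}
Unfold Definition~\ref{d:pattern} from the root, and call a block \emph{active} if the recursion assigns a pattern to it. Consider an active block of depth $i-1<L$, with first step $t_0$, address $a$ and key $s^*$. On this block set
\[
\vartheta^i_t=\sigma\alpha(t)\,v_{as^*},\qquad \alpha(t)=\min\{1,\ \nu_i(t-t_0),\ \nu_i(t_0+T_{i-1}-t)\}.
\]
Set $\vartheta^i_t=0$ outside such blocks. The function $\alpha$ vanishes at $t_0$ and at $t_0+T_{i-1}$, so $\vartheta$ obeys the magnitude and rate bounds scaled by $\sigma$. Each idle stretch has length $kLT_i=1/\nu_i$, so $\alpha=1$ on all children of the block.

It remains to show that $z_t=d^o_t-\vartheta_t$ lies in $\sigma\cN$, since its rate bound is then automatic. This is clear for $t\ge T$. For $t<T$, let $\beta$ be the deepest active block containing $t$, with depth $j$, address $a$ and signs $\epsilon$. Then $d^o_t=\bar d_\beta$.

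Let $i\le j$. If $\epsilon_i=+$, the ancestor of depth $i-1$ has key $a_i$, and $z^i_t=0$. If $\epsilon_i=-$, its key differs from $a_i$, and $z^i_t=-\sigma v_b$ for a sibling $b$ of $a|i$. If $j<L$, then $z^{j+1}_t=-\sigma\alpha(t)v_{as^*}$, where $s^*$ is the key of $\beta$, and all later components vanish. In that case extend $a$ to length $L$, starting with a letter other than $s^*$. This exhibits $z_t/\sigma$ as a comb, and (c) applies. \qed

\subsection*{Compact Formulation of the Constraints}
Take the branch system of Proposition~\ref{p:branch}(ii). The coefficients $\varphi_j$ of each $f_\beta$ lie in $\{0,\pm1/N\}$. Introduce inputs $e_1,\dots,e_{n_o}$, and replace (R1) by
\[
S_L\ge\textstyle\sum_je_j,\qquad e_j\ge\varphi_jx^o_j\quad(j\in[n_o]).
\]
These inequalities imply (R1), and whenever (R1) holds they are met by $e_j=\varphi_jx^o_j$. Rules (R1)--(R5) now draw on a fixed list of $O(n_o+L)$ inequalities $F\le0$, each in force at certain times.

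The position of $t$ in the schedule is given by $t\bmod3$ and the digits of $\lfloor t/3\rfloor$ in base $2k(L+1)$. The coefficients $\varphi_j$ are then found by evaluating the linear forms $h_l$. So a circuit of NAND gates, of size polynomial in $n_o$ and $\log T$, maps the clock to the next clock word and to one bit per inequality, equal to $1$ exactly when that inequality is in force. We arrange that all outputs vanish when the clock is zero.

For each gate with arguments $o_1,o_2$, add an input $o$ subject to
\[
o\ge1-o_1,\qquad o\ge1-o_2,\qquad o\le2-o_1-o_2,\qquad o\le1 .
\]
On binary arguments these inequalities force $o$ to be the value of the gate. Equate the clock inputs with the corresponding circuit outputs. Impose each inequality of the list as $F\le\Gamma(1-o_F)$, where $o_F$ is its bit and $\Gamma$ is an integer bounding every $|F|$ on the box. Shift each gate input by its value at the zero clock, so that the origin is feasible, and keep the box bound on all coordinates. The new inputs have zero columns in $B$.

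Until a violation occurs the clock is binary, so this polytope enforces exactly the rules of Section~\ref{sec:rules}. Its number of variables, its number of inequalities, and the binary lengths of its coefficients are polynomial in $n_o$ and $\log T$.

\end{document}
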